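\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Task}{Task}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}

\title{On the entries of unitarily invariant $N\times N$ random matrices\\ with a rigid semicircular spectrum.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the entries of a unitarily invariant hermitian matrix reveal about its eigenvalues. Fix $0<\delta\le 1/100$. Take two spectra that follow the semicircle law rigidly, have no extremely small gaps, and share their first $N^{5\delta}$ power sums. We prove that, after conjugation by a Haar unitary, any $N^2-N^{2-\delta}$ real linear functions of the entries, chosen in advance, have the same joint law in the two cases, up to $\exp(-N^\delta)$ in total variation for large $N$. Two applications are worked out. First, for the invariant Gaussian $\beta$-ensemble with any fixed $\beta>0$, every set of entries of density less than one is mutually contiguous with independent Gaussians, and we compute the limiting likelihood ratio. Thus $99\%$ of the entries do not determine the Dyson index. Second, every level-spacing profile of mean one is realized by an invariant ensemble that becomes indistinguishable from the GUE when any $N^{2-1/2000}$ of its real coordinates are discarded.
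\end{abstract}

\section{Introduction.}

A random matrix ensemble can be specified through its entries or through its eigenvalues. Universality theory passes from the first description to the second: independent complex entries produce level repulsion with Dyson index $2$. Much less is known in the opposite direction.

Vivo and Majumdar \cite{VM} observed that unitary invariance is compatible with a real Dyson index. The squared Vandermonde determinant $\Delta^2$ of the eigenvalues is a Hankel determinant of traces, so one can divide the density of the entries by a power of it. With a Gaussian weight this gives their \textsf{$\eta$-UE},
\begin{equation}\label{etaUE}
\PP_\eta(dX)\ \propto\ \frac{\exp(-\frac{\beta}{4}\Tr X^2)}{\big[\det(\Tr X^{i+j})_{i,j=0}^{N-1}\big]^{\eta}}\,dX,\qquad \beta=2-2\eta>0 .
\end{equation}
Its eigenvalues have density proportional to $|\Delta(x)|^\beta e^{-\beta\|x\|^2/4}$, as in the tridiagonal model of \cite{DE}. We have scaled the weight so that the limiting density of states does not depend on $\eta$. The case $\Q:=\PP_0$ is the GUE. A dynamical construction of invariant $\beta$-ensembles was given later in \cite{ABG}.

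For $N=2$, the marginals of the entries were computed in \cite{VM}, and they show a trade-off: weakening the repulsion of the eigenvalues correlates the entries. General $N$ was left open. We show that for large $N$ this trade-off is almost invisible. For rigid semicircular spectra without extremely small gaps, discarding a vanishing fraction of the entries erases everything except the first few power sums of the eigenvalues (Theorem \ref{main}). This lets us carry out large-$N$ counterparts of both tasks of \cite{VM}.

\subsection{Marginals of invariant ensembles.}

The question of how many entries of an invariant matrix look like independent Gaussians is classical for Haar matrices \cite{Jiang}. For hermitian matrices with prescribed eigenvalues, exact formulas exist for projections compatible with a group action \cite{CM}. For general projections, Meckes and Meckes \cite{MM} proved Gaussian approximation in Wasserstein distance. Their theorem covers very general spectra and marginals of dimension $o(N^{1/2})$, or $o(N^{3/2})$ in favourable cases. Our class of spectra is narrower, but we work in total variation and in dimension $(1-o(1))N^2$.

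The closest result we know is due to Chen and Li \cite{CL}. They consider orthogonally invariant laws that polynomials of degree $C\log N$ cannot tell from the GOE. They prove closeness to the GOE in total variation once a fixed amount of Gaussian noise is added to every entry. They need no rigidity assumption, and matching the low Chebyshev modes is central to their proof, as it is to ours. Noise preserves invariance, which allows them to use Dyson Brownian motion. Discarding entries destroys invariance and leaves the remaining entries exact, so a different method is needed.

\begin{Task}
Compare with the GUE, in total variation as $N\to\infty$, the joint law of an arbitrary prescribed set of entries of the \textsf{$\eta$-UE}.
\end{Task}

Theorem \ref{beta} gives the answer for every fixed $\eta<1$, in terms of the cycle densities of the observed pattern. Likelihood ratios that factor over cycles are familiar from random regular graphs \cite{Janson}, and subgraph counts of the pattern also govern masked Wishart matrices \cite{BBH}.

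\subsection{Level spacings and independence.}

It was pointed out in \cite{MM} that weakly correlated entries are compatible with almost any spectral behaviour. We ask for a much stronger form of independence.

\begin{Task}
Construct an $N\times N$ ensemble that has:
\begin{itemize}
\item unitary invariance;
\item any given limiting level-spacing profile;
\item asymptotically independent Gaussian entries, in total variation, on every set that omits at least $N^{2-c}$ real coordinates, for some $c>0$.
\end{itemize}
\end{Task}

Theorem \ref{spacing} does this with $c=1/2000$.

\subsection{Plan of the paper.}

Section \ref{sec:main} states the main theorem and deduces it from four lemmas. Sections \ref{sec:first} and \ref{sec:second} treat the two tasks. Section \ref{sec:gen} lists what remains open, and Section \ref{sec:con} summarizes the results. The longer estimates are proved in the Appendices.

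\section{Main idea and the model.}\label{sec:main}

Let $\HH$ be the real space of hermitian $N\times N$ matrices with inner product $\Tr XY$, so that $\Q$ is its standard Gaussian measure. Let $\HH_0$ be the traceless subspace. For a subspace $S$, let $P_S$ be the orthogonal projection, $\mu^S$ the image of a measure $\mu$ under $P_S$, and $\Pi_S$ the conditional expectation under $\Q$ given $P_SX$. Observing a set of entries means observing $P_SX$ for a coordinate subspace.

For $x=(x_1\le\dots\le x_N)$, let $\mu_x$ be the law of $U\mathrm{diag}(x)U^*$ with $U$ Haar distributed. Let $\sigma$ be the semicircle law on $[-2,2]$ and put
\[
\NN(v)=N\sigma\big((-\infty,v/\sqrt N]\big),\qquad K=N^{0.01}.
\]
The classical locations $\gamma_i\in[-2\sqrt N,2\sqrt N]$ are defined by $\NN(\gamma_i)=i$, and $\gamma=(\gamma_1,\dots,\gamma_N)$. For $0<\delta\le1/100$, we call $x$ \emph{$\delta$-regular} if
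\begin{equation}\label{regular}
\|x-\gamma\|\le N^\delta,\qquad \max_i|\NN(x_i)-i|\le K,\qquad \min_i(x_{i+1}-x_i)\ge e^{-K}.
\end{equation}

\begin{Theorem}\label{main}
Fix $0<\delta\le1/100$ and let $N\ge N_0(\delta)$. Suppose that $x,x'$ are $\delta$-regular and that $\sum_i x_i^j=\sum_i (x_i')^j$ for all $j\le N^{5\delta}$. Then every subspace $S\subset\HH$ with $\dim S\le N^2-N^{2-\delta}$ satisfies
\[
\TV(\mu_x^S,\mu_{x'}^S)\le \exp(-N^\delta).
\]
\end{Theorem}

Before projection, the two measures have disjoint supports unless $x=x'$.

The idea is to expand $\mu_x$ in invariant Hermite polynomials of the entries, as in low-degree analyses of invariant models \cite{KMW}. The term of degree $d$ grows at most exponentially in $\sqrt d$, while the projection damps it exponentially in $d$. The damping saturates at degrees of order $N$, because of frequencies of low rank. We show that $\mu_x$ puts little weight on those frequencies, and that all the others are damped much more strongly.

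\subsection{Conventions and tools.}

Unmarked norms are Euclidean for vectors, Hilbert--Schmidt for matrices, and $L^2$ for functions. Throughout, $N$ is large, and $c,C>0$ may depend on $\beta$ and $\delta$ but not on $N$, $S$ or $x$. We write $h_n$ for the Hermite polynomials orthonormal under the normal law $\mathrm N(0,1)$. Define
\[
T_j(2\cos\theta)=2\cos j\theta,\qquad
a_j(x)=j^{-1/2}\Big(\sum_iT_j(x_i/\sqrt N)-N\!\int T_j\,d\sigma\Big),\qquad \kappa=\frac2\beta-1 .
\]
Symmetric functions of $x$ are identified with invariant functions of $X$. We use three published results.
\begin{itemize}
\item[(T1)] If $F$ is $L$-Lipschitz on $U(N)^m$ for the $\ell^2$ sum of the Hilbert--Schmidt metrics, then $\Prob(|F-\E F|\ge s)\le2e^{-cNs^2/L^2}$ under Haar measure \cite{MM2}.
\item[(T2)] For fixed $\beta,\xi>0$, with $\PP_\eta$-probability tending to one, $|x_i-\gamma_i|\le N^{-1/6+\xi}\min(i,N+1-i)^{-1/3}$ for all $i$ \cite[Theorem 2.4]{BEY}.
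\item[(T3)] Under $\PP_\eta$, the $a_j$ converge jointly in law to independent variables $\mathrm N(\kappa j^{-1/2}1_{j\text{ even}},\,2/\beta)$ \cite{Joh,DE2}.
\end{itemize}
The square-root edges of $\sigma$ also give
\begin{equation}\label{gammagaps}
\sum_{i=0}^{N-1}(\gamma_{i+1}-\gamma_i)^2\le C .
\end{equation}

Let $d\Gamma=\pi^{-N^2}e^{-\|Z\|^2}dZ$ on $M_N(\mathbb C)=\HH\oplus i\HH$, and write $\re Z$ for the hermitian part. The Bargmann transform \cite{Barg}
\[
\mathcal BF(Z)=\int F(X)\,e^{\Tr ZX-\frac12\Tr Z^2}\,d\Q(X)
\]
is unitary from $L^2(\Q)$ onto the space $\mathcal F$ of entire functions in $L^2(\Gamma)$, whose reproducing kernel is $e^{\Tr ZW^*}$. It maps the $d$-th Hermite chaos onto the homogeneous polynomials of degree $d$, and it turns $\Pi_S$ into $f\mapsto f\circ P_S$. (Operators on $\HH$ are extended complex-linearly.) For $f$ homogeneous of degree $d$ and $R$ linear, $\|f\circ R\|\le\|R\|_\op^d\|f\|$.

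Let $L_{x,d}$ be the element of the $d$-th chaos that represents integration against $\mu_x$ on that chaos. It is invariant, $\|L_{x,d}\|^2=L_{x,d}(x)$, and
\begin{equation}\label{fx}
f_x(Z):=\sum_{d\ge0}\mathcal BL_{x,d}(Z)=\int e^{\Tr ZX-\frac12\Tr Z^2}\,d\mu_x(X).
\end{equation}

\subsection{Damping and growth.}

In this subsection we assume
\begin{equation}\label{Sass}
S\subset\HH_0,\qquad \dim S\le(1-\epsilon)(N^2-1),\qquad \tfrac12N^{-0.01}\le\epsilon\le1 .
\end{equation}
For independent Haar unitaries $U_1,\dots,U_m$, put
\[
R=P_{U_1SU_1^*}\cdots P_{U_mSU_m^*},\qquad m=\lceil4\epsilon^{-1}\log N\rceil\le N^{0.02}.
\]
Random conjugations are used here as in the theory of quantum expanders \cite{Has}.

\begin{Lemma}\label{damp}
If $f\in\mathcal F$ is invariant and $\|f\|\le1$, then
\begin{equation}\label{jensen}
\|f\circ P_S\|^{2m}\le\E\|f\circ R\| .
\end{equation}
If $f$ is also homogeneous of degree $d$, then $\|f\circ P_S\|\le e^{-c\epsilon\min(d,d_*)}$, where $d_*=\lfloor N^{0.96}\rfloor$. Moreover,
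\begin{equation}\label{HStail}
\Prob\big(\|R\|_\HS^2>N^{1.08}\big)\le e^{-cN^{1.06}} .
\end{equation}
\end{Lemma}

\begin{proof}
The operator $Af=\E\,f\circ P_{USU^*}$ is an average of orthogonal projections of $\mathcal F$, so it is positive. Invariance gives $\langle f,Af\rangle=\|f\circ P_S\|^2$. By Jensen's inequality, $\langle f,Af\rangle^m\le\langle f,A^mf\rangle=\E\langle f,f\circ R\rangle$. This proves \eqref{jensen}.

By Schur's lemma, $\E P_{USU^*}=qP_{\HH_0}$ with $q\le1-\epsilon$. Integrating the factors of $R^*R$ from the middle outwards gives $\E\|R\|_\HS^2=q^m(N^2-1)\le N^{-2}$.

The conjugations by $U$ and $V$ differ by at most $2\|U-V\|$ in operator norm and by at most $2\sqrt N\|U-V\|$ in Hilbert--Schmidt norm. Hence $\|R\|_\op$ is $4\sqrt m$-Lipschitz and $\|R\|_\HS$ is $4\sqrt{mN}$-Lipschitz. Now (T1) gives \eqref{HStail} and, for $1\le d\le d_*$,
\[
(\E\|R\|_\op^d)^{1/d}\le N^{-1}+C\sqrt{md/N}\le N^{-1/200}.
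\]
Thus $\|f\circ P_S\|\le N^{-d/(400m)}\le e^{-c\epsilon d}$. For $d>d_*$, use $\|R\|_\op^d\le\|R\|_\op^{d_*}$.
\end{proof}

The next lemma is a polynomial version of Wang's Harnack inequality \cite{Wang}. It holds for every matrix size.

\begin{Lemma}\label{growth}
Suppose that, with probability at least $1/4$, the GUE spectrum lies within distance $\rho$ of a vector having the same first $d$ power sums as $x$. Then $|F(x)|\le2e^{\rho\sqrt d}\|F\|$ for every invariant polynomial $F$ of degree at most $d$. In particular, $\|L_{x,d}\|\le2e^{\rho\sqrt d}$.
\end{Lemma}

\begin{proof}
Let $Y\sim\Q$. On the stated event, $F(x)=F(Y+W)$ for some $\|W\|\le\rho$. Taylor's formula gives $|F(x)|\le\sum_k\rho^k\|\nabla^kF(Y)\|/k!$. The Hermite expansion gives $\E\|\nabla^kF(Y)\|^2\le d^k\|F\|^2$. Take $L^2$ norms on the event.
\end{proof}

By (T2), we may take $\rho=2N^\delta$ for every $d$ when $x$ is $\delta$-regular. The remaining two lemmas are proved in Appendices \ref{app:high} and \ref{app:noise}. Set
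\[
\tau=e^{-8K}.
\]

\begin{Lemma}\label{high}
If $x$ is $\delta$-regular, then $\big\|\sum_{d>d_*}e^{-2\tau d}\,\Pi_SL_{x,d}\big\|\le\exp(-N^{0.9})$.
\end{Lemma}

\begin{Lemma}\label{cont}
If all gaps of $x$ and $x'$ are at least $e^{-K}/2$, then $\TV(\mu_x^S,\mu_{x'}^S)\le N^Ce^K\|x-x'\|+e^{-N^{0.1}}$.
\end{Lemma}

\subsection{Proof of the main theorem.}

\begin{Proposition}\label{expansion}
Let $x$ be $\delta$-regular and assume \eqref{Sass} with $\epsilon\ge N^{-\delta}/2$. Then the signed measure
\[
\mu_x^S-\Big(\sum_{d\le N^{5\delta}}e^{-2\tau d}\,\Pi_SL_{x,d}\Big)\Q^S
\]
has total variation norm at most $\exp(-2N^\delta)$.
\end{Proposition}

\begin{proof}
Let $X\sim\mu_x$ and $Y\sim\Q$ be independent, and put $X'=e^{-2\tau}X+\sqrt{1-e^{-4\tau}}\,Y$. The law of $X'$ is invariant, so it is a mixture of measures $\mu_{x'}$. By the Hoffman--Wielandt inequality, $\|x'-x\|\le10N\sqrt\tau$ outside an event of probability $e^{-cN^2}$. By Lemma \ref{cont}, replacing $P_SX$ with $P_SX'$ costs at most $N^Ce^{-3K}$.

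By Mehler's formula, $P_SX'$ has density $\sum_de^{-2\tau d}\Pi_SL_{x,d}$ with respect to $\Q^S$. By Lemmas \ref{damp} and \ref{growth}, the terms with $N^{5\delta}<d\le d_*$ have total $L^2$ norm at most
\[
\sum_{d>N^{5\delta}}2\exp\big(2N^\delta\sqrt d-cN^{-\delta}d\big)\le\exp(-cN^{4\delta}).
\]
Lemma \ref{high} controls the terms with $d>d_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The space $S_0=P_{\HH_0}S$ satisfies \eqref{Sass} with $\epsilon=N^{-\delta}/2$. An invariant polynomial of degree $d$ is a polynomial in the first $d$ power sums, so $L_{x,d}=L_{x',d}$ for $d\le N^{5\delta}$. Proposition \ref{expansion} gives the claim for $S_0$. Finally, $P_SX$ is a function of $P_{S_0}X$ and $\Tr X$, and the trace is the same constant under $\mu_x$ and $\mu_{x'}$.
\end{proof}

\section{First Task: the entries of the $\eta$-UE.}\label{sec:first}

Let $S=S_N\subset\HH$ be deterministic subspaces. After passing to a subsequence, we may assume that the limits
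\begin{equation}\label{tj}
p=\lim\frac{\dim S}{N^2},\qquad t_j=\lim\|\Pi_Sa_j\|_{L^2(\Q)}^2\quad(j\ge1)
\end{equation}
exist. The number $t_j$ is the visible fraction of the variance of the $j$-th Chebyshev mode. If we observe the entries marked by a symmetric $0$--$1$ matrix $G$, it is a cycle density:
\begin{equation}\label{cycles}
t_j=\lim N^{-j}\Tr G^j .
\end{equation}

\begin{Theorem}\label{beta}
Fix $\eta<1$, assume \eqref{tj}, and set
\[
\PP_\infty=\bigotimes_{j\ge1}\mathrm N\Big(\kappa\sqrt{t_j/j}\;1_{j\text{ even}},\ 1+\kappa t_j\Big),\qquad \Q_\infty=\bigotimes_{j\ge1}\mathrm N(0,1).
\]
\begin{enumerate}
\item If $p<1$, these two measures are equivalent, and the law of $d\PP_\eta^S/d\Q^S$ under $\Q^S$ converges to the law of $d\PP_\infty/d\Q_\infty$ under $\Q_\infty$. The sequences $\PP_\eta^S$ and $\Q^S$ are mutually contiguous, and
\[
\TV(\PP_\eta^S,\Q^S)\longrightarrow\TV(\PP_\infty,\Q_\infty)<1 .
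\]
For $\eta\ne0$, this limit vanishes if and only if $p=t_1=0$.
\item If $p=1$ and $\eta\ne0$, then $\TV(\PP_\eta^S,\Q^S)\to1$.
\end{enumerate}
\end{Theorem}

In particular, any $o(N^2)$ off-diagonal entries are asymptotically independent Gaussians, up to the hermitian symmetry. No estimator based on a set of density $p<1$ is consistent for $\beta$. A principal submatrix of size $\lfloor\alpha N\rfloor$, with $\alpha<1$, has $t_j=\alpha^j$ and has every property that a GUE matrix of that size has with probability tending to one.

\subsection{Chebyshev modes.}

The next two lemmas are proved in Appendix \ref{app:cheb}.

\begin{Lemma}\label{typical}
For fixed $\eta$ and $\delta$, the spectrum of $\PP_\eta$ is $\delta$-regular with probability tending to one. Also $\E a_j^2\le C$ for all $j\le N^{1/400}$, and under $\Q$ one has $\E a_j^2\to1$ for each $j$.
\end{Lemma}

\begin{Lemma}\label{adjust}
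Let $d\le N^{1/20}$ and $\|x-\gamma\|,\|y-\gamma\|\le K$. Put $b^2=\sum_{j\le d}(a_j(x)-a_j(y))^2/j$. Then $b\le2\|x-y\|$. There is a vector $x'$, depending continuously on $(x,y)$, with the same first $d$ power sums as $y$ and
\[
\|x'-x\|\le2b,\qquad|x_i'-x_i|\le Cd^2b/\sqrt N,\qquad x'_{i+1}-x'_i=(x_{i+1}-x_i)\,e^{O(d^4b/N)} .
\]
\end{Lemma}

Let $g,g'$ be independent with law $\Q_\infty$, and define the Markov operator
\[
\mathsf MF(g)=\E_{g'}F\big((\sqrt{t_j}\,g_j+\sqrt{1-t_j}\,g_j')_j\big).
\]

\begin{Lemma}\label{low}
Formula \eqref{cycles} holds. For general subspaces, $t_1=\lim\|P_SI\|^2/N$, $t_2=p$, and
\begin{equation}\label{tbounds}
1-j(1-p)\le t_j\le\min\big(p,\,e^{-c(1-p)j}\big)\qquad(j\ge2).
\end{equation}
For every fixed polynomial $F$, the variable $\Pi_SF(a)$ converges in law under $\Q$ to $\mathsf MF(g)$. If $F$ does not involve $a_1$, then $\|F(a)-\Pi_{\HH_0}F(a)\|\to0$.
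\end{Lemma}

\begin{proof}
Let $\xi_j$ be the component of $a_j$ in the $j$-th chaos, so that $\mathcal B\xi_j=\Tr Z^j/\sqrt{jN^j}$. Distinct monomials in the $Z_{ik}$ are orthogonal in $\mathcal F$. The closed walks with $j$ distinct vertices contribute $1-o(1)$ to $\|\xi_j\|^2$. Since $\|a_j\|\to1$, the other walks are negligible and $\|a_j-\xi_j\|\to0$. Observing the pattern $G$ retains exactly the walks in $G$, which gives \eqref{cycles}. The values of $t_1$ and $t_2$ are read off from $\Tr P_SZ$ and $\Tr(P_SZ)^2$.

We use the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}. A sequence in a fixed chaos, with convergent variance, is asymptotically normal if and only if all the nontrivial contractions of its kernel tend to zero. Finitely many such sequences with convergent covariances are then jointly asymptotically normal. For kernels of bounded norm, the contraction condition says that every nontrivial flattening of the kernel into a matrix has operator norm tending to zero.

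By (T3), the kernel $k_j\in\HH^{\otimes j}$ of $\xi_j$ has this property, and hence so does $P_S^{\otimes j}k_j$. Let $X'$ be obtained from $X$ by resampling its component in $S^\perp$, and put $\zeta_j=\Pi_S\xi_j$. The triples $(\zeta_j,\xi_j(X)-\zeta_j,\xi_j(X')-\zeta_j)$ then converge jointly to independent normals with variances $t_j,1-t_j,1-t_j$. All moments converge, by hypercontractivity. With $\tilde F(z)=\E F((z_j+\sqrt{1-t_j}\,g_j')_j)$, we obtain
\[
\|\Pi_SF(\xi)-\tilde F(\zeta)\|^2=\E\big[(F(\xi(X))-\tilde F(\zeta))(F(\xi(X'))-\tilde F(\zeta))\big]\to0 .
\]
This proves the convergence in law.

For $j\ge2$, the flattening bound shows that pairing one leg of $k_j$ with $I/\sqrt N$ gives $o(1)$. Hence $k_j=P_{\HH_0}^{\otimes j}k_j+o(1)$, which proves the last assertion. By Schur's lemma, the partial trace of the projection onto the invariant tensor $P_{\HH_0}^{\otimes j}k_j$ over all legs but one is $P_{\HH_0}/(N^2-1)$. Writing $P^{(i)}$ for $P_S$ acting on leg $i$, the inequalities $1-\sum_i(1-P^{(i)})\le P_S^{\otimes j}\le P^{(1)}$ give $1-j(1-p)\le t_j\le p$. Finally, $P_{\HH_0}P_S=P_{S_0}P_S$ for $S_0=P_{\HH_0}S$. Thus $\|\Pi_S\xi_j\|\le\|\Pi_{S_0}\xi_j\|+o(1)$, and Lemma \ref{damp} gives the exponential bound.
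\end{proof}

\subsection{The limiting likelihood ratio.}

\begin{proof}[Proof of Theorem \ref{beta}]
Suppose $p<1$. Put $S_0=P_{\HH_0}S$ and $L^S=d\PP_\eta^S/d\Q^S$. The denominator in \eqref{etaUE} is unchanged by $X\mapsto X+sI$, so the trace is independent of the traceless part. Since $S\subset S_0\oplus\mathbb RI$,
\begin{equation}\label{split}
L^S=\Pi_S\big[\ell(a_1)L^{S_0}\big],\qquad \ell=\frac{d\,\mathrm N(0,2/\beta)}{d\,\mathrm N(0,1)} .
\end{equation}

\emph{Truncation.} Take $\delta=1/2000$. Let $\mathcal G_B$ be the set of $\delta$-regular $x$ with $\sum_{j\le N^{5\delta}}j^{-3/2}a_j(x)^2\le B$. By Lemma \ref{typical}, it has probability at least $1-C/B-o(1)$ under both $\PP_\eta$ and $\Q$. For $x,y\in\mathcal G_B$ and $d\le N^{5\delta}$, the quantity $b$ of Lemma \ref{adjust} is at most $2\sqrt B\,d^{1/4}$. So $y$ can be moved by at most $4\sqrt B\,d^{1/4}$ to match the first $d$ power sums of $x$. For large $B$, Lemma \ref{growth} gives
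\[
\|L_{x,d}\|\le2\exp\big(4\sqrt B\,d^{3/4}\big)\qquad(x\in\mathcal G_B,\ d\le N^{5\delta}).
\]
Here $\epsilon$ is a fixed positive number. By Lemma \ref{damp} and Proposition \ref{expansion}, uniformly on $\mathcal G_B$, the measure $\mu_x^{S_0}$ is within $\omega_B(n)+o(1)$ of the one with density $\Pi_{S_0}\sum_{d\le n}L_{x,d}$, where $\omega_B(n)\to0$ as $n\to\infty$.

\emph{Fixed degree.} For a multi-index $k$, put $h_k(a)=\prod_jh_{k_j}(a_j)$ and $|k|=\sum_jjk_j$. The functions $h_k(a)$ with $|k|\le n$ span the invariant polynomials of degree at most $n$. Their Gram matrix under $\Q$ tends to the identity, by (T3) and hypercontractivity. The sum $\sum_{d\le n}L_{x,d}$ is the reproducing kernel of this space at $x$. Uniformly on $\mathcal G_B$, it therefore equals $\sum_{|k|\le n}h_k(a(x))h_k(a)+o(1)$ in $L^2$.

Let $\pi$ be the limiting law of $(a_j)_{j\ge2}$ in (T3). Along a subsequence, for every integer $B$, the law of $(a_j)_{j\ge2}$ restricted to $\mathcal G_B$ converges to a measure $\pi_B\le\pi$. It has mass at least $1-C/B$ and is supported where $a_j^2\le Bj^{3/2}$ for all $j$. Put
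\[
F_{B,n}=\sum_{|k|\le n,\ k_1=0}\Big(\int h_k\,d\pi_B\Big)h_k .
\]
By the last assertion of Lemma \ref{low}, $\Pi_{S_0}h_k(a)\to0$ in $L^1$ when $k_1>0$. Averaging over $x$ thus approximates $L^{S_0}$ by $\Pi_{S_0}F_{B,n}(a)$. For any polynomial $F_1$ in $a_1$, the same assertion and \eqref{split} give
\begin{equation}\label{approx}
\big\|L^S-\Pi_S(F_1F_{B,n})(a)\big\|_1\le\|\ell-F_1\|_1+\|F_1\|_1\big(C/B+\omega_B(n)\big)+o(1).
\end{equation}
The approximating variable converges in law to $\mathsf MF_1(g)\,\mathsf MF_{B,n}(g)$.

\emph{Removing the truncation.} By Mehler's formula, for $a$ in the support of $\pi_B$, the law of $(\sqrt{t_j}a_j+\sqrt{1-t_j}g_j')_{j\ge2}$ has density $\sum_{k_1=0}h_k(a)\mathsf Mh_k$ with respect to the standard Gaussian law. Its squared $L^2$ norm is
\[
\prod_{j\ge2}(1-t_j^2)^{-1/2}\exp\Big(\frac{t_ja_j^2}{1+t_j}\Big),
\]
which is bounded on that support by \eqref{tbounds}. As $n\to\infty$, $\mathsf MF_{B,n}$ therefore tends in $L^2$ to the $\pi_B$-average of these densities. As $B\to\infty$, these averages converge in $L^1$ to the density of the coordinates $j\ge2$ of $\PP_\infty$. As $F_1\to\ell$ in $L^1$, $\mathsf MF_1$ tends to the density of the first coordinate. Taking the limits in this order in \eqref{approx} proves the convergence in law. The limit does not depend on the subsequence.

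Since $\sum t_j<\infty$ and $\kappa>-1$, Kakutani's theorem shows that $\PP_\infty$ and $\Q_\infty$ are equivalent. The limiting ratio is thus positive and has mean one, and Le Cam's first lemma gives mutual contiguity. The distance converges because it equals $\E_\Q(1-L^S)_+$. The criterion for a zero limit follows from $t_j\le t_2=p$ for $j\ge2$.

Finally, let $p=1$ and $\eta\neq0$. Apply part 1, along subsequences, to subspaces of $S$ of limiting density $1-\epsilon$. By \eqref{tbounds}, the coordinates $2\le j\le1/(2\epsilon)$ of the limit have variance differing from $1$ by at least $|\kappa|/2$. The Hellinger affinity with $\Q_\infty$ is then at most $Ce^{-c/\epsilon}$. Projection cannot increase total variation, so letting $\epsilon\to0$ proves part 2.
\end{proof}

\section{Second Task: assigned level spacings.}\label{sec:second}

The spacing profile of a spectrum $x$ is the empirical distribution of its unfolded gaps $\NN(x_{i+1})-\NN(x_i)$, $1\le i<N$.

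\begin{Theorem}\label{spacing}
Let $\mathsf P$ be any probability measure on $[0,\infty)$ with mean one, and let $\delta=1/2000$. There are unitarily invariant ensembles $\PP_N$ whose spacing profile converges weakly in probability to $\mathsf P$ and which satisfy, for large $N$,
\[
\sup_{\dim S\le N^2-N^{2-\delta}}\TV(\PP_N^S,\Q^S)\le\exp(-N^\delta).
\]
\end{Theorem}

\begin{proof}
We first build a deterministic spectrum with the right profile. Let $q$ be the quantile function of $\mathsf P$, put $l=\lceil\log N\rceil$, and set
\[
s_k=\frac1l+(l-1)\int_{(k-1)/l}^{k/l}q\qquad(1\le k\le l).
\]
These numbers sum to $l$. Their empirical distribution tends to $\mathsf P$, because the step function they define tends to $q$ in $L^1$. Extend them periodically, put $v_i=s_1+\dots+s_i$, and define $x_i^*\in[-2\sqrt N,2\sqrt N]$ by $\NN(x_i^*)=Nv_i/v_N$. Then $x^*$ has limiting profile $\mathsf P$. Its gaps are at least $c/(l\sqrt N)$, and $|\NN(x_i^*)-i|\le2l$. By \eqref{gammagaps}, $\|x^*-\gamma\|\le Cl$.

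Now draw a GUE spectrum $y$. If $y$ is not $(\delta/2)$-regular, put $x(y)=y$. Otherwise, use Lemma \ref{adjust} to deform $x^*$ into a vector $x(y)$ with the same first $d=\lfloor N^{5\delta}\rfloor$ power sums as $y$. Here $b\le CN^{\delta/2}$, so
\[
\|x(y)-\gamma\|\le CN^{\delta/2},\qquad|\NN(x_i(y))-i|\le2l+CN^{10.5\,\delta}\le K,
\]
and every gap changes by a factor $1+o(1)$. Thus $x(y)$ is $\delta$-regular. For each fixed $\theta>0$, the unfolded gaps with $\theta N\le i\le(1-\theta)N$ also change by a factor $1+o(1)$. Hence the profile still tends to $\mathsf P$.

Set $\PP_N=\E\,\mu_{x(y)}$. By Lemma \ref{typical}, the deformation is used with probability tending to one. Since $\Q=\E\,\mu_y$, it remains to compare $\mu_{x(y)}^S$ with $\mu_y^S$ for each $y$. Either they are equal or Theorem \ref{main} applies.
\end{proof}

This covers the Poisson profile $e^{-s}$, every interpolation of mean one between the Poisson and Wigner profiles, and the profiles with level attraction proposed in \cite{VM}.

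\section{Generalizations.}\label{sec:gen}

We do not prove the following extensions.

\subsection{Other symmetry classes.}
The determinant formulas of Appendix \ref{app:det} are special to the unitary group. Real and quaternion matrices would require a substitute for Lemma \ref{det}.

\subsection{Fewer hidden entries.}
Our exponents are not optimized, and we do not know the smallest codimension for which a statement like Theorem \ref{spacing} holds. Our subspaces are also fixed in advance, so adaptive choices of entries are not covered.

\subsection{Other spectra.}
Rigidity around the semicircle is used throughout. Non-Gaussian weights, and the regime $\beta\to0$, would call for a different reference measure or a different threshold.

\section{Conclusions.}\label{sec:con}

The table collects the comparisons with the GUE.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ensemble} & \textbf{Observed} & \textbf{Limiting distance}\\
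\hline\hline
\textsf{$\eta$-UE}, $\eta<1$, $\eta\ne0$ & $o(N^2)$ off-diagonal entries & $0$\\
\hline
\textsf{$\eta$-UE}, $\eta<1$, $\eta\ne0$ & density $p\in(0,1)$ & $\TV(\PP_\infty,\Q_\infty)\in(0,1)$\\
\hline
\textsf{$\eta$-UE}, $\eta<1$, $\eta\ne0$ & density $1$ & $1$\\
\hline
Assigned spacings (Theorem \ref{spacing}) & dimension $\le N^2-N^{2-1/2000}$ & $0$\\
\hline
\end{tabular}
\end{center}

Vivo and Majumdar found that different laws for the entries can share one spectral law, which they called spectral twinning. Theorem \ref{main} is a converse: regular spectra with entirely different local statistics can share, to high accuracy, the law of almost all their entries. For the \textsf{$\eta$-UE}, what a set of entries of density below one retains of $\beta$ comes from the global fluctuations of the spectrum alone.

\appendix

\section{Hermite determinants at a regular spectrum.}\label{app:det}

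For partitions $\lambda$ with at most $N$ parts, put
\[
\Psi_\lambda(x)=\frac{\det[h_{\lambda_a+N-a}(x_b)]_{a,b=1}^N}{\det[h_{N-a}(x_b)]_{a,b=1}^N}.
\]
The denominator has modulus $|\Delta(x)|\prod_{j<N}(j!)^{-1/2}$. These generalized Hermite polynomials \cite{BF} form an orthonormal basis of the invariant functions in $L^2(\Q)$, by Andr\'eief's identity. On polynomials $\mathcal B=e^{\nabla^2/2}$, and on invariant functions $\nabla^2=\Delta^{-1}\sum_i\partial_i^2\,\Delta$. Hence $\hat s_\lambda:=\mathcal B\Psi_\lambda$ is a multiple of the Schur polynomial $s_\lambda$, and
\begin{equation}\label{schur}
f_x=\sum_\lambda\Psi_\lambda(x)\,\hat s_\lambda .
\end{equation}
Set $r=\lfloor N^{0.1}\rfloor$, $D=N^{1.6}$ and $|\lambda|_r=\sum_{j>r}\lambda_j$.

\begin{Lemma}\label{det}
If $x$ is $\delta$-regular, then $|\Psi_\lambda(x)|\le\exp(CN^{1.02})$ for all $\lambda$, and $|\Psi_\lambda(x)|\le\exp(CN^{0.9})$ when $|\lambda|_r\le3D$.
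\end{Lemma}

\begin{proof}
Put $u=x/\sqrt N$ and fix an index $b$. The function $\varphi(v)=\log\max(|u_b-v|,1/N)$ has variation $O(\log N)$ on $[-3,3]$. By \eqref{regular}, $\sum_j\varphi(u_j)\ge N\int\varphi\,d\sigma-CK\log N$. At most $CK$ of the $u_j$ lie within $1/N$ of $u_b$, and for each of these with $j\ne b$ we have $\log|u_b-u_j|\ge\varphi(u_j)-K$. Also $\int\log|u_b-v|\,d\sigma(v)\ge\min(u_b^2,4)/4-1/2$, and $\sum_b(x_b^2-4N)_+\le CN^{0.52}$. With Stirling's formula, every set $J$ of indices therefore satisfies
\begin{equation}\label{product}
\prod_{b\in J}\prod_{j\ne b}|x_b-x_j|\ge(N!)^{|J|/2}\exp\Big(\frac14\sum_{b\in J}x_b^2-CK^2|J|-CN^{0.52}\Big).
\end{equation}

We use the bound $|h_n(v)|\le e^{v^2/4}$ \cite{Ind}. Taking all indices in \eqref{product} gives
\[
\log|\Psi_\lambda(x)|\le\frac{\|x\|^2}8+\frac12\sum_{j<N}\log j!-\frac N4\log N!+CN^{1.02}.
\]
Here $\|x\|^2=N^2+O(N^{1.01})$ and $\sum_{j<N}\log j!=\frac12N^2\log N-\frac34N^2+O(N\log N)$. The terms of order $N^2\log N$ and $N^2$ cancel, which proves the first bound.

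For the second, expand the numerator along its first $r$ rows. Let $\lambda'=(\lambda_{r+1},\lambda_{r+2},\dots)$. Then
\[
|\Psi_\lambda(x)|\le\sum_{|J|=r}r!\;e^{\frac14\sum_{b\in J}x_b^2}\,\frac{(N!)^{r/2}\,|\Delta(x_J)|}{\prod_{b\in J}\prod_{j\ne b}|x_b-x_j|}\,|\Psi_{\lambda'}(x_{J^c})|\le e^{CN^{0.52}}\max_J|\Psi_{\lambda'}(x_{J^c})|,
\]
where $\Psi_{\lambda'}$ is the polynomial in $N-r$ variables and we used $|\Delta(x_J)|\le N^{r^2}$.

Realize a GUE matrix of size $N-r$, with spectrum $y'$, as a corner of one of size $N$, with spectrum $y$. Then $y_i\le y_i'\le y_{i+r}$, and likewise $x_i\le(x_{J^c})_i\le x_{i+r}$. By (T2) and \eqref{gammagaps}, $\|y'-x_{J^c}\|\le Cr$ with probability tending to one. Lemma \ref{growth} gives $|\Psi_{\lambda'}(x_{J^c})|\le2e^{Cr\sqrt{3D}}\le e^{CN^{0.9}}$.
\end{proof}

\section{High degrees: proof of Lemma \ref{high}.}\label{app:high}

Put $M=1/\tau=e^{8K}$ and $f(Z)=f_x(e^{-\tau}Z)$. We must bound the part of $f(e^{-\tau}P_SZ)$ of degree greater than $d_*$. By \eqref{schur} and Lemma \ref{det},
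\begin{equation}\label{apriori}
\|f\|^2\le e^{CN^{1.02}}(1-e^{-2\tau})^{-N}\le e^{CN^{1.02}} .
\end{equation}
With $E$ ranging over the orthogonal projections of rank $r$ in $\mathbb C^N$, define the conjugation-invariant sets
\begin{align*}
\Omega_0&=\{Z:\ \|Z\|\le M^2,\ \min_E\|(1-E)Z\|^2\le N^2+D\},\\
\Omega_1&=\{Z:\ \|\re Z\|\ge N^{1.1}\ \text{ or }\ \|Z\|\ge M\},\qquad
\Omega=\Omega_1\cup\bigcup_{k\in\mathbb Z,\,|k|\le3M}(\Omega_0+ikI).
\end{align*}
Write $f=f_1+f_2$, where $f_1$ and $f_2$ are the orthogonal projections of $1_\Omega f$ and $1_{\Omega^c}f$ onto $\mathcal F$. Both are invariant. We show that $f_1$ has moderate norm and that $f_2$ is pointwise very small on traceless matrices.

\subsection{The norm of $f_1$.}

We first prove
\begin{equation}\label{massO}
\|1_{\Omega_0}f_x\|\le e^{CN^{0.9}} .
\end{equation}
If a standard complex Gaussian vector in $\mathbb C^\nu$ is weighted by the squared modulus of a homogeneous polynomial of degree $n$, its squared norm has the Gamma law of shape $\nu+n$. Components of different degrees do not interfere in radial integrals.

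Every monomial of $s_\lambda(Z)$ has degree at least $|\lambda|_r$ in the last $N-r$ rows of $Z$, because all weights of the representation with highest weight $\lambda$ are dominated by $\lambda$. By invariance, for every fixed $E$, the law of $\|(1-E)Z\|^2$ under $|\hat s_\lambda|^2d\Gamma$ is thus a mixture of Gamma laws of shape at least $N(N-r)+|\lambda|_r$. If $|\lambda|_r>3D$, the probability that it is at most $N^2+2D$ is at most $e^{-cD^2/N^2}=e^{-cN^{1.2}}$. The projections $E$ have an $M^{-2}$-net in operator norm of size $e^{CrNK}\le e^{CN^{1.11}}$. A union bound gives
\[
\|1_{\Omega_0}\hat s_\lambda\|\le e^{-cN^{1.2}}\qquad(|\lambda|_r>3D).
\]
Now apply the triangle inequality to \eqref{schur}, using Lemma \ref{det} in three ranges.
\begin{itemize}
\item $|\lambda|\le M^5$ and $|\lambda|_r\le3D$. There are at most $(M^5+1)^re^{C\sqrt D}$ such partitions, and they contribute at most $e^{CN^{0.9}}$.
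\item $|\lambda|\le M^5$ and $|\lambda|_r>3D$. There are at most $e^{CNK}$ of these, and they contribute $o(1)$.
\item $|\lambda|=d>M^5$. There are at most $(d+1)^N$ for each $d$, and the Gamma law of $\|Z\|^2$ gives $\|1_{\Omega_0}\hat s_\lambda\|^2\le e^{M^4}2^{-d}$. They contribute $o(1)$.
\end{itemize}
This proves \eqref{massO}.

By \eqref{fx},
\[
w(Z):=|f_x(Z)|^2e^{-\|Z\|^2}=\Big|\int e^{\Tr ZX}d\mu_x\Big|^2e^{-2\|\re Z\|^2},\qquad
|f(Z)|^2e^{-\|Z\|^2}\le w(e^{-\tau}Z)\,e^{-\tau\|Z\|^2}.
\]
The trace is constant under $\mu_x$, so $w$ is unchanged by imaginary scalar shifts. Since $e^{-\tau}\Omega_0\subset\Omega_0$, it follows that $\|1_{\Omega_0+ikI}f\|^2\le e^{2\tau N^2}\|1_{\Omega_0}f_x\|^2$ for every $k$.

Also $w(Z)\le\exp(\|x\|^2-\|\re Z\|^2)$. On $\Omega_1$ we have $\|\re Z\|^2+\tau\|Z\|^2\ge N^{2.2}$. Hence $\|1_{\Omega_1}f\|^2\le e^{\|x\|^2-N^{2.2}/2}(2/\tau)^{N^2}\le1$. Summing over $k$, we conclude that
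\begin{equation}\label{f1}
\|f_1\|\le\|1_\Omega f\|\le e^{CN^{0.9}} .
\end{equation}

\subsection{A pointwise bound on $f_2$.}

We claim that
\begin{equation}\label{f2}
|f_2(Z)|\le\|f\|\,e^{-cN^{1.1}}e^{\|Z\|^2/2}\qquad\text{whenever }\Tr Z=0 .
\end{equation}
An invariant entire function depends only on the vector $z\in\mathbb C^N$ of eigenvalues, and $\|z\|\le\|Z\|$ by Schur's inequality. We may therefore take $Z=\mathrm{diag}(z)$. The reproducing formula and the Cauchy--Schwarz inequality give two bounds:
\begin{align}
|f_2(Z)|^2e^{-\|Z\|^2}&\le\|f\|^2\,\Prob(Z+W\notin\Omega),\qquad W\sim\Gamma,\label{b1}\\
|f_2(Z)|^2e^{-\|Z\|^2}&\le\|f\|^2\,\E_U\exp\big(-\tfrac12\|Z-UZU^*\|^2\big).\label{b2}
\end{align}
For \eqref{b2}, average the reproducing kernel over the orbit of $Z$. The squared norm of this average is $\E_U\exp(\Tr ZUZ^*U^*)$. Put $\rho=N^{3/4}$ and distinguish three cases.

\emph{Case 1: $\|\re z\|\ge2N^{1.1}$ or $\|z\|\ge2M$.} Then $Z+W\in\Omega_1$ unless $\|W\|\ge N^{1.1}$, which has probability at most $e^{-cN^{2.2}}$. Use \eqref{b1}.

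\emph{Case 2: Case 1 fails, and $\sum_{j\notin J}|z_j-z_a|^2\le\rho^2$ for some index $a$ and some set $J$ of size $r$.} Since the trace vanishes,
\[
(N-r)|\re z_a|\le\sqrt N\rho+2\sqrt r\,N^{1.1},
\]
and so $\sqrt N|\re z_a|\le2\rho$. Let $k$ be an integer nearest to $\operatorname{Im}z_a$, and let $E$ be the coordinate projection onto $J$. Then $|k|\le3M$, and $Y=(1-E)(Z-ikI)$ has norm at most $4\rho$. Since $\rho^2=o(D)$, we have $\|Y+W\|^2\le N^2+D$ outside an event of probability $e^{-cN^{1.2}}$. When this inequality holds, $Z+W\in\Omega_0+ikI$. Use \eqref{b1} again.

\emph{Case 3: both previous cases fail.} Put $v_{aj}=\min(|z_a-z_j|^2,\rho^2/r)$. For every $a$ we have $\sum_jv_{aj}\ge\rho^2$. Indeed, either at least $r$ terms are truncated, or the failure of Case 2 applies to the untruncated terms. The function
\[
\Phi(U)=\Big(\sum_{a,j}v_{aj}|U_{aj}|^2\Big)^{1/2}\le\|ZU-UZ\|
\]
is $\rho/\sqrt r$-Lipschitz and has $\E\Phi^2\ge\rho^2$. By (T1), its variance is $o(\rho^2)$ and $\Prob(\Phi\le\rho/2)\le2e^{-crN}$. The expectation in \eqref{b2} is thus at most $2e^{-crN}+e^{-\rho^2/8}$. This completes the proof of \eqref{f2}.

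\subsection{Projection of the two parts.}

Let $\tilde f(Z)=f_2(e^{-\tau}Z)/\|f\|$, so that $\|\tilde f\|\le1$. The range of $R$ is traceless, so \eqref{f2} gives
\[
\|\tilde f\circ R\|^2\le e^{-cN^{1.1}}\det(1-e^{-2\tau}R^*R)^{-1}\le\exp\big(-cN^{1.1}+8K\|R\|_\HS^2\big).
\]
We used $-\log(1-e^{-2\tau}s)\le s\log(1/\tau)$ for $0\le s\le1$, which follows from convexity. Also $\|\tilde f\circ R\|\le1$ always. By \eqref{HStail}, $\E\|\tilde f\circ R\|\le e^{-cN^{1.06}}$. Then \eqref{jensen} gives $\|\tilde f\circ P_S\|\le e^{-cN^{1.04}}$, which outweighs \eqref{apriori}.

For $f_1$, Lemma \ref{damp} and \eqref{f1} bound the projected part of degree greater than $d_*$ by
\[
e^{-c\epsilon d_*}\|f_1\|\le\exp(-cN^{0.95}+CN^{0.9}).
\]
Adding the two bounds proves Lemma \ref{high}.\qed

\section{Continuity in the spectrum: proof of Lemma \ref{cont}.}\label{app:noise}

We move the eigenvalues using only hidden coordinates. Let $u_j$ be the columns of $U$, put $E_j=u_ju_j^*$, and define $\mathsf G_{jk}=\langle E_j,(1-P_S)E_k\rangle$. Then $0\le\mathsf G\le1$, and $\E\mathsf G\ge\epsilon$ by Schur's lemma. Let $\mathsf W=\mathsf G-\E\mathsf G$. We first show that $\mathsf W$ is small.

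The matrix $Y=P_SE_j$ is traceless and has norm at most one. Given $u_j$, each $u_k$ with $k\ne j$ is uniform on the unit sphere of $u_j^\perp$. If $Y'$ is the compression of $Y$ to that space, then
\[
\E[\mathsf G_{jk}^2\mid u_j]=\frac{(\Tr Y')^2+\Tr Y'^2}{N(N-1)}\le\frac2{N(N-1)} .
\]
Each column of $\mathsf G$ is a $4$-Lipschitz function of $U$. By (T1), $\operatorname{Var}\mathsf G_{jj}\le C/N$, so each column of $\mathsf W$ has mean squared norm at most $C/N$. By (T1) again, all the columns have norm at most $N^{-0.4}$ outside an event of probability $e^{-cN^{0.2}}$.

If $\|v\|\le1$ and $\|v\|_\infty\le N^{-1/4}$, then $\langle v,\mathsf Gv\rangle=\|(1-P_S)(U\mathrm{diag}(v)U^*)\|^2$ is $4N^{-1/4}$-Lipschitz. Thus $|\langle v,\mathsf Wv\rangle|\le N^{-0.15}$ outside an event of probability $e^{-cN^{1.2}}$. A $1/N$-net of size $(3N)^N$ makes this uniform over such $v$, up to a constant. Every unit vector is the sum of such a $v$ and a vector of $\ell^1$ norm at most $N^{1/4}$, and the column bound controls the latter. Hence $\|\mathsf W\|_\op\le CN^{-0.15}$. In particular, $\mathsf G\ge\epsilon/2$ and $\Tr\mathsf G^{-1}\le N^2$ with probability at least $1-e^{-N^{0.1}}$.

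Let $\chi\in[0,1]$ be a smooth cutoff in $\Tr\mathsf G^{-1}/N^2$, equal to $1$ below $1$ and to $0$ above $2$. On matrices with simple spectrum, regard the $E_j$ as the spectral projections. For a unit vector $v\in\mathbb R^N$, define
\[
\mathcal V(X)=\chi\sum_j(\mathsf G^{-1}v)_j\,(1-P_S)E_j .
\]
This field preserves $P_SX$. Since $\nabla x_k=E_k$, it moves the spectrum with velocity $\chi v$. Where the gaps are at least $e^{-K}/2$, the derivatives of the $E_j$ are bounded by $Ce^K$, and so $|\operatorname{div}\mathcal V|\le N^Ce^K$.

Let $\phi$ be a smooth function of $P_SX$ with $|\phi|\le1$, and let $\psi$ be a test function of the simple spectrum. Integrate $\operatorname{div}(\phi\psi\mathcal V)$ over $\HH$, using Weyl's formula $dX\propto\Delta(x)^2\,dx\,d\mu_x$. Since $\psi$ is arbitrary,
\[
\partial_v\Big(\Delta(x)^2\int\chi\phi\,d\mu_x\Big)=\Delta(x)^2\int\phi\operatorname{div}\mathcal V\,d\mu_x .
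\]
The gap bound holds on the whole segment from $x$ to $x'$, so $|\partial_v\int\chi\phi\,d\mu_x|\le N^Ce^K$ there. Integrating along the segment and using $\int(1-\chi)\,d\mu_x\le e^{-N^{0.1}}$ at both ends proves the lemma.\qed

\section{Chebyshev statistics: proofs of Lemmas \ref{typical} and \ref{adjust}.}\label{app:cheb}

The polynomials $V_j=T_j'/j$, $j\ge1$, are orthonormal for $\sigma$. With $V_0=0$, they satisfy
\[
\frac{V_j(u)-V_j(v)}{u-v}=\sum_{k=1}^{j-1}V_k(u)V_{j-k}(v),\qquad uV_j=V_{j+1}+V_{j-1},\qquad T_j=V_{j+1}-V_{j-1}.
\]
Put $u=x/\sqrt N$, $\varrho=\|x-\gamma\|$ and $\nu(q)=\sum_iq(u_i)-N\int q\,d\sigma$. Comparison with the classical locations, and the Markov and Chebyshev inequalities for polynomials, give
\begin{equation}\label{crude}
|\nu(q)|\le(\varrho+4)\sup_{|v|\le2+\varrho/\sqrt N}|q'(v)|,\qquad\sup_{|v|\le2+s}|V_j^{(k)}(v)|\le Cj^{2k+1}e^{j\sqrt s}\quad(k\le2).
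\end{equation}

\begin{proof}[Proof of Lemma \ref{typical}]
On the event in (T2), $\varrho\le CN^\xi$ and $|\NN(x_i)-i|\le CN^{3\xi/2}$. For small $\xi$, this gives the first two conditions in \eqref{regular}. For the third, differentiate the density of the ordered spectrum in the direction $(1,2,\dots,N)$ and integrate. The density vanishes on the boundary, so
\[
\E\sum_{i<k}\frac{k-i}{x_k-x_i}=\frac12\,\E\sum_ii\,x_i\le CN^3 .
\]
By Markov's inequality, a gap smaller than $e^{-K}$ has probability at most $CN^3e^{-K}$.

For the moments we use the loop equation, as in \cite{Joh}. Put $F=\nu(T_j)-\kappa1_{j\text{ even}}$. Integrating $F$ by parts along the vector field $(V_j(u_i))_i$ and using the identities above gives
\[
\frac{\beta N}2\,\E F^2=jN+j\,\E\nu(V_j^2)+\E\Big[F\Big(\big(1-\tfrac\beta2\big)\nu(V_j')+\tfrac\beta2\sum_{k=1}^{j-1}\nu(V_k)\nu(V_{j-k})\Big)\Big].
\]
The ordered spectrum has a log-concave density with respect to a Gaussian measure of variance $2/\beta$. So $\varrho$ has Gaussian tails around its median \cite{Led}, and that median is at most $N^{1/2000}$. For $j\le N^{1/400}$, \eqref{crude} then bounds the $L^4$ norm of every $\nu(\cdot)$ above by $N^{1/50}$. Hence $\E F^2=2j/\beta+o(1)$ uniformly in this range. Since $a_j=\nu(T_j)/\sqrt j$, the claims follow.
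\end{proof}

\begin{proof}[Proof of Lemma \ref{adjust}]
Let $\alpha(x)=(a_j(x)/\sqrt j)_{j\le d}$. Its Jacobian is $\mathsf J_{ji}=V_j(u_i)/\sqrt N$. On the ball $\|x-\gamma\|\le N^{0.1}$, \eqref{crude} gives
\[
\|\mathsf J\mathsf J^{T}-1\|_\op\le Cd^5N^{-0.9}\le\tfrac12 .
\]
This proves $b\le2\|x-y\|$. Starting from the given $x$, follow for unit time the vector field $\mathsf J^T(\mathsf J\mathsf J^T)^{-1}e$, where $e=\alpha(y)-\alpha(x)$ is held fixed. The speed is at most $2b\le8K$, so the path stays in the ball. Its endpoint $x'$ satisfies $\alpha(x')=\alpha(y)$, which means that the first $d$ power sums agree.

At each time, the velocity of the $i$-th coordinate is $\psi(u_i)/\sqrt N$, where $\psi=\sum_{j\le d}c_jV_j$ and $\|c\|\le2b$. By \eqref{crude}, $|\psi|\le Cd^2b$ and $|\psi'|\le Cd^4b$. The first bound controls each displacement. The second shows that the logarithm of each gap changes at rate at most $Cd^4b/N$.
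\end{proof}

\begin{thebibliography}{99}
\bibitem{VM} P. Vivo and S. N. Majumdar, On invariant $2\times2$ $\beta$-ensembles of random matrices, Physica A 387 (2008) 4839; arXiv:0706.2476.
\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002) 5830.
\bibitem{ABG} R. Allez, J.-P. Bouchaud and A. Guionnet, Invariant beta ensembles and the Gauss--Wigner crossover, Phys. Rev. Lett. 109 (2012) 094102.
\bibitem{Jiang} T. Jiang, How many entries of a typical orthogonal matrix can be approximated by independent normals?, Ann. Probab. 34 (2006) 1497.
\bibitem{CM} B. Collins and C. McSwiggen, Projections of orbital measures and quantum marginal problems, Trans. Amer. Math. Soc. 376 (2023) 5601.
\bibitem{MM} E. S. Meckes and M. W. Meckes, Random matrices with prescribed eigenvalues and expectation values for random quantum states, arXiv:1711.02710.
\bibitem{CL} X. Chen and S. Li, Low-degree hardness rules out eigenvalue tests but not eigenvector tests, arXiv:2611.34728.
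\bibitem{Janson} S. Janson, Random regular graphs: asymptotic distributions and contiguity, Combin. Probab. Comput. 4 (1995) 369.
\bibitem{BBH} M. Brennan, G. Bresler and B. Huang, De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions, arXiv:2103.14011.
\bibitem{KMW} D. Kunisky, C. Moore and A. S. Wein, Tensor cumulants for statistical inference on invariant distributions, arXiv:2404.18735.
\bibitem{MM2} E. S. Meckes and M. W. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013), no. 78.
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Edge universality of beta ensembles, Comm. Math. Phys. 332 (2014) 261; arXiv:1306.5728.
\bibitem{Joh} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, Duke Math. J. 91 (1998) 151.
\bibitem{DE2} I. Dumitriu and A. Edelman, Global spectrum fluctuations for the $\beta$-Hermite and $\beta$-Laguerre ensembles via matrix models, J. Math. Phys. 47 (2006) 063302.
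\bibitem{Barg} V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Comm. Pure Appl. Math. 14 (1961) 187.
\bibitem{Has} M. B. Hastings, Random unitaries give quantum expanders, Phys. Rev. A 76 (2007) 032315.
\bibitem{Wang} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, Probab. Theory Related Fields 109 (1997) 417.
\bibitem{NP} I. Nourdin and G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.
\bibitem{BF} T. H. Baker and P. J. Forrester, The Calogero--Sutherland model and generalized classical polynomials, Comm. Math. Phys. 188 (1997) 175.
\bibitem{Ind} J. Indritz, An inequality for Hermite polynomials, Proc. Amer. Math. Soc. 12 (1961) 981.
\bibitem{Led} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001, Chapter 2.
\end{thebibliography}

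\end{document}
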